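# Pricing American options at the Monte Carlo rate: the Hausdorff dimension of the exceptional strikes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the pricing of American options in discrete time from $N$ independent paths of a $d$-dimensional Markov process whose continuation values have $k$ derivatives. Nothing is assumed about the distribution of the state or about the exercise boundary. The known error bounds for the price in this setting have the regression exponent $k/(2k+d)$. For $2k>d$ we construct a multilevel smoothing spline estimate which converges at the rate $N^{-1/2}$ at all strikes outside a set of Hausdorff dimension at most $d/(2k)$. Its limit law is the same as if the optimal exercise rule were known. No estimate can guarantee a smaller dimension, and for $2k<d$ every estimate can be made to miss this rate on a set of positive length. More generally, the best exponent attainable at $\mathcal H^\alpha$-almost every strike is $\min\{1/2,(1+\alpha)k/(2k+d)\}$.

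*AMS classification:* Primary 91G60, 60G40; secondary 62G08, 62C20, 28A78.

*Key words and phrases:* American options, Hausdorff dimension, individual lower bounds, multilevel methods, optimal stopping, rate of convergence, smoothing spline.

## 1 Introduction

The holder of an American option decides when to exercise it, so its price is the value of an optimal stopping problem. In several dimensions this value is usually computed from simulated paths. For a European option, $N$ paths give an error of order $N^{-1/2}$ and a confidence interval. In this article we determine when the same is possible for options with finitely many exercise dates.

Let $X_0,\dots,X_T$ be a Markov process in $[0,1]^d$, let $\mu_t$ be the law of $X_t$, and let $r>0$ be the interest rate per period. The discounted payoff for the strike $K\in[0,1]$ is

$$f_t(x,K)=\max\{a_t(x,K),0\},\qquad a_t(x,K)=e^{-rt}(K-g_t(x)).$$

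Here the $g_t$ are given measurable functions such that $f_t\le L$ for some $L\ge1$. The price is

$$V(K)=\sup_\tau\mathbf E f_\tau(X_\tau,K),$$

where $\tau$ runs through the stopping times with values in $\{0,\dots,T\}$. The simplest example is the put on the first coordinate, $g_t(x)=x^{(1)}$. Options on baskets or maxima are also covered. Calls are obtained by replacing $(K,g_t)$ by $(1-K,1-g_t)$, and other compact ranges of states and strikes by rescaling.

The continuation values $q_t$ and the value functions $v_t$ are given by $q_T=0$ and

$$v_t=\max\{a_t,q_t\},\qquad q_t(x,K)=\mathbf E\{v_{t+1}(X_{t+1},K)\mid X_t=x\},\tag{1}$$

where conditional expectations are computed from fixed transition kernels. Since $q_t\ge0$, we have $v_t=\max\{f_t,q_t\}$, and $V(K)=\mathbf Ev_0(X_0,K)$.

Regression based Monte Carlo methods estimate the $q_t$ backwards in time. Kohler (2006a) does this with smoothing splines. He assumes that the $q_t$ lie in a Sobolev ball of order $k>d/2$, allows arbitrary $\mu_t$, and obtains the rate $(\log N/N)^{k/(2k+d)}$ for the continuation values and hence for the price. The exponent is optimal for the continuation values. The price, however, is a single number, and one may hope to compute it more accurately.

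We show that the answer depends on the strike, and we determine how many strikes can be difficult. Let $\mathcal H^\alpha$ be the Hausdorff measure of dimension $\alpha\in[0,1]$, so that $\mathcal H^0$ is counting measure and $\mathcal H^1$ is Lebesgue measure. The best exponent which can be guaranteed at $\mathcal H^\alpha$-almost every strike is

$$\theta(\alpha)=\min\Big\{\frac12,\ \frac{(1+\alpha)k}{2k+d}\Big\}.\tag{2}$$

Thus $2k=d$, the threshold for smoothing splines to be well defined, is also the threshold for pricing almost every strike at the Monte Carlo rate. Above it, the exceptional strikes have dimension $d/(2k)$ in the worst case.

The idea of the upper bound is that each state lies close to the exercise boundary only for a short interval of strikes. This helps only if the regression error does not follow the boundary as the strike moves, which an $L_2$ bound for each separate strike cannot rule out. We therefore estimate dyadic increments of $q_t$ in the strike, each with its own smoothing parameter.

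Section 2 contains the estimates, the results and their relation to earlier work. Section 3 contains the proofs.

## 2 Main results

Write $[z]_a^b=\max\{a,\min\{b,z\}\}$. Let $W^k$ be the Sobolev space on $[0,1]^d$, with $\|h\|_k^2$ equal to the sum of the squared $L_2$ norms of all partial derivatives of order at most $k$. We use one of the following assumptions, with $k\in\mathbb N$.

**(A1)** $2k>d$, and $\|q_t(\cdot,K)\|_k^2\le C$ for all $t$ and $K$.

**(A2)** For all $t$ and $K$, the partial derivatives of $q_t(\cdot,K)$ of order at most $k$ are continuous and bounded by $C$.

Assumption (A1) is the smoothness assumption of Kohler (2006a), imposed for each strike. If $2k>d$, then (A2) implies (A1) with another constant. We need (A2) to treat $2k\le d$.

### 2.1 Smoothing spline regression estimates

Let $(X_i,Y_i)$, $i=1,\dots,n$, be data in $[0,1]^d\times[0,1]$, where $n\ge2$. For $2k>d$ and $\lambda>0$ let $\tilde m_{k,\lambda}$ minimize

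$$\sum_{i\le\lceil n/2\rceil}|h(X_i)-Y_i|^2+\lambda\|h\|_k^2$$

over $h\in W^k$, and put $m_{k,\lambda}=[\tilde m_{k,\lambda}]_0^1$. Fix an integer $\bar k>d/2$. From the set

$$\mathcal P_n=\{(k,nM^{-2k}):\ d/2<k\le\bar k,\ M=1,\dots,n\}$$

choose the pair $(k,\lambda)$ whose estimate has the smallest sum of squared errors on the remaining data. We call the result $m_n$ the *spline fit* to the data.

### 2.2 Estimates of continuation values and prices

For each $t<T$ we use a separate block of $n$ independent paths. We write $(X^i_t,X^i_{t+1})$ for their states at the dates $t$ and $t+1$. We start with $\hat q_T=0$ and always put $\hat v_t=\max\{a_t,\hat q_t\}$.

**The multilevel spline estimate.** Let $J=\lceil\frac12\log_2n\rceil$. For $j=0,\dots,J$ let $\mathcal I_j$ consist of the intervals $I_{j,i}=[(i-1)2^{-j},i2^{-j}]$, $i=1,\dots,2^j$. For a function $F$ of the strike and $I=[u,u']$ write $\Delta_IF=F(u')-F(u)$. Put

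$$\mathcal D(K)=\{I_{j,i}:\ 0\le j\le J,\ i=\lfloor2^jK\rfloor\text{ is odd}\}.$$

These intervals tile $[0,2^{-J}\lfloor2^JK\rfloor]$, and there is at most one of each length.

Given $\hat q_{t+1}$, we compute spline fits with design points $X^i_t$.

- Let $\hat q_{t,0}$ be $L$ times the fit to the responses $\hat v_{t+1}(X^i_{t+1},0)/L$.
- For $I\in\mathcal I_0\cup\dots\cup\mathcal I_J$, let $\hat q_{t,I}$ be $|I|$ times the fit to the responses $[\Delta_I\hat v_{t+1}(X^i_{t+1},\cdot)/|I|]_0^1$.

Then we set

$$\hat q_t(x,K)=\hat q_{t,0}(x)+\sum_{I\in\mathcal D(K)}\hat q_{t,I}(x).\tag{3}$$

This takes $O(\sqrt n)$ fits per date and requires no knowledge of $k$ or $C$.

**The piecewise polynomial estimate.** Under (A2) a standard estimate suffices. Divide $[0,1]^d$ into $M^d$ congruent cubes, where $M=\lceil n^{1/(2k+d)}\rceil$. On each cube fit a polynomial of degree less than $k$ to the pairs $(X^i_t,\hat v_{t+1}(X^i_{t+1},K))$ by least squares, choosing the coefficient vector of minimal norm. Let $\hat q_t(\cdot,K)$ be the result, truncated to $[0,L]$.

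**The exercise rule and the price.** With either estimate define

$$\hat\tau_K=\min\big(\{t<T:\ a_t(X_t,K)\ge\hat q_t(X_t,K)\}\cup\{T\}\big).$$

The same formula with $q_t$ in place of $\hat q_t$ gives an optimal rule $\tau^*_K$. The loss of $\hat\tau_K$ is

$$R_n(K)=V(K)-\mathbf Ef_{\hat\tau_K}(X_{\hat\tau_K},K)\ge0,$$

where the expectation is over the data and an independent path.

Given a large number $N$ of paths, let $n$ be the largest power of two not exceeding $N/(T\log N)$. We construct $\hat\tau_K$ from $Tn$ paths, and let $\hat V_N(K)$ be its average payoff on the other $N-Tn$ paths.

### 2.3 Rates of convergence and exceptional strikes

In the upper bounds, $c$ denotes constants which depend only on $T,r,L,C,d,k$ and $\bar k$. The point of the first theorem is that the supremum stands inside the integral.

**Theorem 1** *Either assume (A1) with $k\le\bar k$, use the multilevel spline estimate, and put $\delta_n=(\log n)^{T-1}n^{-k/(2k+d)}$; or assume (A2), use the piecewise polynomial estimate, and put $\delta_n=n^{-k/(2k+d)}$. Then for all $t$ and all $n\ge2$,*

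$$\mathbf E\int\sup_{K\in[0,1]}|\hat q_t(x,K)-q_t(x,K)|^2\,\mu_t(dx)\le c\,\delta_n^2.$$

**Theorem 2** *Let the assumptions of Theorem 1 hold, and let $\alpha\in[0,1]$.*

*(a) If $\nu$ is a measure on $[0,1]$ with $\nu(I)\le|I|^\alpha$ for all intervals $I$ of positive length, then*

$$\int R_n(K)\,\nu(dK)\le c\,\delta_n^{1+\alpha}.$$

*(b) For $\mathcal H^\alpha$-almost every $K$ we have $R_n(K)=O((\log n)^2\delta_n^{1+\alpha})$ along the powers of two, and*

$$\mathbf E|\hat V_N(K)-V(K)|=O\Big(N^{-1/2}+(\log N)^{2T+1}N^{-\frac{(1+\alpha)k}{2k+d}}\Big).$$

*(c) If $2k>d$, there is a set $E$ of Hausdorff dimension at most $d/(2k)$ such that for all $K\notin E$*

$$\sqrt N\,\big(\hat V_N(K)-V(K)\big)\to\mathcal N(0,\sigma^2(K))\quad\text{in distribution},$$

*where $\sigma^2(K)=\mathbf{Var}f_{\tau^*_K}(X_{\tau^*_K},K)$. For these $K$, the sample variance of the payoffs averaged in $\hat V_N(K)$ tends to $\sigma^2(K)$ in probability.*

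The next theorem shows that these results are sharp even for the plain put. It also compares them with what can be achieved at a fixed strike under the usual *margin condition*

$$\mu_t\{x:\ 0<|f_t(x,K)-q_t(x,K)|\le\delta\}\le\mathrm{const}\cdot\delta\qquad(\delta>0,\ t<T).\tag{4}$$

**Theorem 3** *Let $T\ge2$, $g_t(x)=x^{(1)}$, $k,d\ge1$, and let $C$ exceed a constant depending only on $k,d,r$. Call a Markov process satisfying (A2) a model. Let $\tilde V_N(K)$ be any measurable functions of $K$ and of $N$ independent paths.*

*(a) Let $\alpha\in[0,1]$ and $\theta>\theta(\alpha)$. There is a model in which $N^\theta(\tilde V_N(K)-V(K))$ fails to converge to zero in probability on a set of strikes of positive $\mathcal H^\alpha$-measure.*

*(b) There is a model in which the strikes where $\sqrt N(\tilde V_N(K)-V(K))$ is not bounded in probability form a set of Hausdorff dimension at least $\min\{1,d/(2k)\}$, and of positive Lebesgue measure if $2k<d$.*

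*(c) Let $\theta>2k/(3k+d)$. There is a model which satisfies (4) at $K=1/2$ and in which $N^\theta(\tilde V_N(1/2)-V(1/2))$ does not converge to zero in probability.*

*(d) Let $\theta>2k/(2k+d)$. For any exercise rules depending measurably on $K$ and on $N$ independent paths, there is a model in which $N^\theta$ times their loss is unbounded on a set of strikes of positive Lebesgue measure.*

**Remark 1.** Theorems 2(b) and 3(a) prove (2). Theorems 2(c) and 3(b) identify the dimension $d/(2k)$. For $K\notin E$ with $\sigma(K)>0$, the ordinary two-sided Monte Carlo confidence interval around $\hat V_N(K)$ is asymptotically exact for the true price. No dual upper bound is needed.

**Remark 2.** Theorem 2 cannot be obtained by verifying (4) for almost every strike and then applying a theorem for a single strike. For $d/2<k<d$ the rate $N^{-1/2}$ is attained at almost every strike, while by Theorem 3(c) condition (4) is not enough to attain it.

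**Remark 3.** The set $E$ depends on the model, and we do not decide whether a prescribed strike belongs to it. Theorem 2(a) is uniform over all models. For example, a strike drawn uniformly from a window of length $\eta$ has expected loss at most $c\delta_n^2/\eta$. As in Kohler (2006a), $T$ is fixed and the constants grow with it. The positive interest rate is essential: if $r=0$ and $g_t\le0$, then $V(K)=V(0)+K$, so all strikes are equally difficult.

**Remark 4.** The scheme (3) is not tied to splines. Suppose that all $q_t(\cdot,K)$ lie in a known class which, for each $\eta\in(0,1]$, has an $\eta$-net in the supremum norm with at most $\exp(c\eta^{-p})$ elements, where $0<p<2$. With least squares over such nets in place of the spline fit, Theorems 1 and 2 hold with $d/k$ replaced by $p$ (see Section 3.3). The exceptional set then has dimension at most $p/2$, whatever the value of $d$.

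### 2.4 Discussion of related results

The backward regression scheme goes back to Tsitsiklis and Van Roy (1999) and Longstaff and Schwartz (2001). Local polynomial bases are used by Bouchard and Warin (2012). Clément, Lamberton and Protter (2002) prove a central limit theorem for a fixed basis, centred at a value which depends on the basis. Nonparametric error bounds are given by Egloff (2005), Kohler (2006a), Zanger (2013) and Della Vecchia and Filipović (2025). From Kohler (2006a) we take the setting, the fresh sample at each date and the splitting of the sample. We also take from Kohler (2006a, b) the treatment of earlier estimation errors as measurement errors.

The closest result is that of Belomestny (2011a). Under (4), with Hölder smooth transition densities and a nondegenerate design, he bounds the loss of a local polynomial rule by $N^{-2k/(2k+d)}$ up to a logarithm. He also treats other margin exponents. Theorem 2 reaches this exponent at almost every strike with none of these three assumptions. Margin conditions also underlie Belomestny (2011b), and recent work on policy values and regret by Liu et al. (2025) and Wang, Blanchet and Glynn (2026). The exponent in Theorem 3(c) is known for classification from Audibert and Tsybakov (2007). We know of no earlier result on the dimension of the set of difficult strikes.

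Our lower bounds concern methods which see independent paths. Nested simulation, as in Syed and Wang (2023), uses more information and is not restricted by them.

Several tools are borrowed. Monotonicity of exercise in the strike is central to Bank and Föllmer (2003). That threshold losses integrate to a quadratic loss is familiar from Schervish (1989). Multilevel decomposition in a parameter was used for integration by Heinrich (2001). Bounding exceptional sets by Frostman measures follows Kaufman (1968).

The rate in Lemma 1 is essentially known (Steinwart, Hush and Scovel (2009)). We prove it with the leave-one-out identity of Craven and Wahba (1979), used as in Mourtada, Vaškevičius and Zhivotovskiy (2021).

In Theorem 3 we use priors with matching moments, as Lepski, Nemirovski and Spokoiny (1999) do for norms and Wu and Rus (2027) do for stopping costs. We combine them with a function with many critical values, in the manner of Whitney (1935), and with the Fatou argument for individual lower bounds in Chapter 3 of Györfi et al. (2002).

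## 3 Proofs

### 3.1 Regression with measurement errors in the response

Put $\beta=2k/(2k+d)$, and let $D$ be the dimension of the space of polynomials of degree less than $k$. In this subsection $\|\cdot\|$ is the $L_2$ norm with respect to the law of $X$.

We need two standard facts. First, let $m$ be the regression function of a response in $[0,1]$. Let $\hat m$ minimize the empirical risk on $n'$ independent observations over a finite family $\mathcal F$ of $[0,1]$-valued functions which does not depend on these observations. Theorem 7.1 in Györfi et al. (2002) gives

$$\mathbf E\|\hat m-m\|^2\le2\min_{f\in\mathcal F}\|f-m\|^2+c\,\frac{1+\log|\mathcal F|}{n'}.\tag{5}$$

Second, consider an untruncated smoothing spline or linear least squares fit to pairs $(x_j,y_j)$. Its vector of fitted values is $Sy$, where $S$ depends only on the design and is symmetric with eigenvalues in $[0,1]$. Let $y^{(j)}$ be the value at $x_j$ of the fit computed without the $j$-th pair. Then

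$$(Sy)_j=S_{jj}y_j+(1-S_{jj})y^{(j)}.\tag{6}$$

Indeed, if $y_j$ is replaced by $y^{(j)}$, the reduced fit also minimizes the full criterion. Hence $(Sy)_j+S_{jj}(y^{(j)}-y_j)=y^{(j)}$.

**Lemma 1** *Let $(X,Y,\bar Y)$ take values in $[0,1]^d\times[0,1]^2$. Assume that $h(x)=\mathbf E\{Y\mid X=x\}$ satisfies $\|h\|_k^2\le H$, where $H\ge1$ and $d/2<k\le\bar k$. Then the spline fit to $n$ independent copies of $(X,\bar Y)$ satisfies*

$$\mathbf E\|m_n-h\|^2\le6\,\mathbf E|\bar Y-Y|^2+c\,H^{1-\beta}n^{-\beta}.$$

**Proof.** Let $m(x)=\mathbf E\{\bar Y\mid X=x\}$, so that $\|m-h\|^2\le\mathbf E|\bar Y-Y|^2$. Let $S$ belong to the smoothing spline with $\lambda=nM^{-2k}$ on the first $n'=\lceil n/2\rceil+1\le n$ pairs.

We first bound the trace of $S$. Let $\psi_x\in W^k$ represent evaluation at $x$, and let $\Gamma$ be the Gram matrix of the $\psi_{X_j}$. Then $S=\Gamma(\Gamma+\lambda)^{-1}$.

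Let $W_0\subset W^k$ consist of the functions which, on each of the $M^d$ congruent subcubes, are orthogonal in $L_2(dx)$ to all polynomials of degree less than $k$. Its codimension is at most $DM^d$. The Sobolev and Poincaré inequalities on a subcube give $\sup|u|^2\le cM^{d-2k}\|u\|_k^2$ for $u\in W_0$. So the projection of $\psi_x$ onto $W_0$ has squared norm at most $cM^{d-2k}$.

It follows that $\Gamma=\Gamma_0+\Gamma_1$ with positive semidefinite summands, $\operatorname{tr}\Gamma_0\le cnM^{d-2k}$ and $\operatorname{rank}\Gamma_1\le DM^d$. Bound the quadratic form of $S$ by the identity on the range of $\Gamma_1$, and by $\Gamma/\lambda$ on its kernel. This gives

$$\operatorname{tr}S\le DM^d+\operatorname{tr}\Gamma_0/\lambda\le cM^d.$$

Next put $z_j=\bar Y_j-\bar Y^{(j)}$. By (6),

$$|\bar Y_j-[\bar Y^{(j)}]_0^1|^2\le\min\{1,z_j^2\}\le(1-S_{jj})^2z_j^2+2S_{jj}=|\bar Y_j-(S\bar Y)_j|^2+2S_{jj}.$$

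The residual sum of squares is at most $\sum_j|\bar Y_j-h(X_j)|^2+\lambda H$. Average over $j$, take expectations and subtract $\mathbf E|\bar Y-m(X)|^2$. By exchangeability,

$$\mathbf E\|m_{k,\lambda}-m\|^2\le\|h-m\|^2+2HM^{-2k}+cM^d/n.$$

Choose $M=\lceil(nH)^{1/(2k+d)}\rceil$. If $M\le n$, then (5), applied conditionally on the first half of the sample, yields

$$\mathbf E\|m_n-m\|^2\le2\|h-m\|^2+cH^{1-\beta}n^{-\beta}.$$

If $M>n$, this holds trivially because $H^{1-\beta}n^{-\beta}\ge1$. Finally use $\|m_n-h\|^2\le2\|m_n-m\|^2+2\|m-h\|^2$. □

### 3.2 Auxiliary results

Put $G_t=a_t-q_t$, $\gamma=e^{-rT}(1-e^{-r})$ and $e_t(x)=\sup_K|\hat q_t(x,K)-q_t(x,K)|$.

**Lemma 2** *As functions of $K$, both $q_t$ and $v_t$ are nondecreasing, convex and 1-Lipschitz, with values in $[0,L]$. For $K<K'$ we have $G_t(x,K')-G_t(x,K)\ge\gamma(K'-K)$. Moreover,*

$$R_n(K)\le\sum_{t<T}\mathbf E\int e_t(x)\,\mathbf 1\{|G_t(x,K)|\le e_t(x)\}\,\mu_t(dx).\tag{7}$$

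**Proof.** By backward induction in (1), $v_t$ and $q_t$ have values in $[0,L]$ and are nondecreasing and convex, with Lipschitz constants $e^{-rt}$ and $e^{-r(t+1)}$. Since $a_t$ has slope $e^{-rt}$, the assertion on $G_t$ follows.

Fix $K$ and the data, and write $\tau=\hat\tau_K$. Since $v_t-q_t=G_t^+$, telescoping gives

$$V(K)-\mathbf Ev_\tau=\sum_{t<T}\mathbf E\,\mathbf 1\{\tau>t\}\,G_t^+.$$

On $\{\tau=t<T\}$ we have $a_t\ge\hat q_t\ge0$, so $v_t-f_t=G_t^-$. Also $v_T=f_T$. Therefore

$$V(K)-\mathbf Ef_\tau=\sum_{t<T}\mathbf E\big\{\mathbf 1\{\tau>t\}\,G_t^++\mathbf 1\{\tau=t\}\,G_t^-\big\}.$$

On $\{\tau>t\}$ we have $G_t<\hat q_t-q_t\le e_t$. On $\{\tau=t\}$ we have $G_t\ge\hat q_t-q_t\ge-e_t$. This proves (7). □

For the multilevel estimate, define the errors $\eta_{t,0}=\hat q_{t,0}-q_t(\cdot,0)$ and $\eta_{t,I}=\hat q_{t,I}-\Delta_Iq_t$. Put

$$\Lambda_{t,j}=\Big(\sum_{I\in\mathcal I_j}\eta_{t,I}^2\Big)^{1/2},\qquad\Lambda_t=|\eta_{t,0}|+\sum_{j=0}^J\Lambda_{t,j},\qquad\Lambda_T=0.$$

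The next lemma is the key to the recursion. It bounds the measurement errors of all $2^l$ regressions of level $l$ together, with no factor depending on $l$.

**Lemma 3** *Let $w_t=\hat v_t-v_t$. For all $x$ and all $l\le J$,*

$$e_t(x)\le\Lambda_t(x)+2^{-J},\qquad|w_t(x,0)|\le\Lambda_t(x),\qquad\sum_{I\in\mathcal I_l}|\Delta_Iw_t(x,\cdot)|^2\le16\Lambda_t(x)^2.$$

**Proof.** The case $t=T$ is trivial. Fix $t<T$ and $x$, and drop them from the notation. On the grid of multiples of $2^{-J}$, formula (3) gives

$$z:=\hat q-q=\eta_0+\sum_{j=0}^Jz_j,\qquad z_j(K)=\sum_{I\in\mathcal I_j\cap\mathcal D(K)}\eta_I.$$

The last sum has at most one term. Hence $|w|\le|z|\le\Lambda$ on the grid. Rounding $K$ down to the grid leaves $\hat q$ unchanged and changes $q$ by at most $2^{-J}$. This proves the first two assertions.

For each $I'\in\mathcal I_j$ the set $\{K:I'\in\mathcal D(K)\}$ is an interval. So $\eta_{I'}$ contributes to at most two of the increments $\Delta_Iz_j$, $I\in\mathcal I_l$. Each increment involves at most two such errors, and therefore $\sum_{I\in\mathcal I_l}|\Delta_Iz_j|^2\le4\Lambda_j^2$. By the triangle inequality,

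$$\Big(\sum_{I\in\mathcal I_l}|\Delta_Iz|^2\Big)^{1/2}\le2\Lambda.\tag{8}$$

Now $w=\Phi(G,z)$, where $\Phi(G,z)=\max\{G,z\}-\max\{G,0\}$ is 1-Lipschitz in each argument. Since $|z|\le\Lambda$, the value of $\Phi$ does not change if $G$ is replaced by $\bar G=[G]_{-\Lambda}^{\Lambda}$. Thus

$$|\Delta_Iw|\le|\Delta_Iz|+|\Delta_I\bar G|.$$

By Lemma 2, $\bar G$ is monotone, so $\sum_{I\in\mathcal I_l}|\Delta_I\bar G|\le2\Lambda$. Together with (8) this gives the last assertion. □

### 3.3 Proof of Theorem 1

*In the first step* we treat the multilevel spline estimate. Put $s_t^2=\mathbf E\int\Lambda_t^2\,d\mu_t$. Condition on the blocks of the dates after $t$, and apply Lemma 1 with

$$X=X_t,\qquad Y=\Delta_Iv_{t+1}(X_{t+1},\cdot)/|I|,\qquad\bar Y=[\Delta_I\hat v_{t+1}(X_{t+1},\cdot)/|I|]_0^1.$$

By Lemma 2 we have $Y\in[0,1]$, so $|\bar Y-Y|\le|\Delta_Iw_{t+1}|/|I|$. By (A1) we may take $H=(1+4C)/|I|^2$. After multiplication by $|I|^2$ we get

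$$\mathbf E\int\eta_{t,I}^2\,d\mu_t\le6\,\mathbf E\int|\Delta_Iw_{t+1}|^2d\mu_{t+1}+c\,|I|^{2\beta}n^{-\beta}.\tag{9}$$

Summing over $I\in\mathcal I_j$ and using Lemma 3 gives

$$\mathbf E\int\Lambda_{t,j}^2\,d\mu_t\le96\,s_{t+1}^2+c\,2^{-j(2\beta-1)}n^{-\beta}.$$

In the same way, $\mathbf E\int\eta_{t,0}^2\,d\mu_t\le6s_{t+1}^2+cn^{-\beta}$.

The condition $2k>d$ says exactly that $2\beta>1$, so the contributions of the levels form a convergent geometric series. By Minkowski's inequality,

$$s_t\le10(J+2)\,s_{t+1}+cn^{-\beta/2}.$$

Since $s_T=0$, we obtain $s_t\le c(\log n)^{T-1}n^{-\beta/2}$. The assertion follows from $e_t\le\Lambda_t+n^{-1/2}$.

The regression method entered only through (9) and its analogue for $\eta_{t,0}$. In the setting of Remark 4, put $\beta=2/(2+p)$ and $\eta=(|I|^2/n)^{1/(2+p)}$. Use least squares over the functions $[(h-h')/|I|]_0^1$, where $h,h'$ run through an $\eta$-net. For $\hat q_{t,0}$ use the functions $[h/L]_0^1$ and $\eta=n^{-1/(2+p)}$. Then (5) gives both bounds with other constants, which proves Theorem 1 in that setting.

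*In the second step* we treat the piecewise polynomial estimate. Now put $s_t^2=\mathbf E\int e_t^2\,d\mu_t$. Add one independent path to the block of date $t$, and let $S$ be the least squares matrix for the $n+1$ design points. For a random vector $u(K)$ define

$$\|u\|_*^2=\frac1{n+1}\sum_{j=1}^{n+1}\mathbf E\sup_K|u_j(K)|^2.$$

The matrix $S$ has one block for each cube, and each block is an orthogonal projection of rank at most $D$. So each block has Frobenius norm at most $\sqrt D$, and the matrix $(|S_{ij}|)$ has operator norm at most $\sqrt D$. Consequently

$$\|Su\|_*\le\sqrt D\,\|u\|_*,\qquad\sum_{i,j}S_{ij}^2=\operatorname{tr}S\le DM^d.\tag{10}$$

Write the responses as $Y=Q+\zeta+w$, where

$$Q_j=q_t(X^j_t,K),\qquad\zeta_j=v_{t+1}(X^j_{t+1},K)-Q_j,\qquad w_j=(\hat v_{t+1}-v_{t+1})(X^j_{t+1},K).$$

Both $Y_j$ and $Q_j$ lie in $[0,L]$. By (6),

$$|[Y^{(j)}]_0^L-Q_j|\le(1-S_{jj})|Y^{(j)}-Q_j|+LS_{jj}\le|(SY)_j-Q_j|+2LS_{jj}.$$

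By exchangeability, the left-hand side has $\|\cdot\|_*$-norm $s_t$. Hence

$$s_t\le\|SQ-Q\|_*+\|S\zeta\|_*+\|Sw\|_*+c(M^d/n)^{1/2}.$$

Since $S$ reproduces piecewise polynomials, Taylor's theorem and (10) give $\|SQ-Q\|_*\le cM^{-k}$. Since $\hat q_{t+1}$ is independent of the present block, $\|Sw\|_*\le\sqrt D\,s_{t+1}$.

Given the design, the variables $\zeta_j(0)$ are independent, centred and bounded by $L$. By Lemma 2 the same holds for the right derivatives $\zeta_j'(K)$. Every Lipschitz function $F$ on $[0,1]$ satisfies $\sup F^2\le2F(0)^2+2\int_0^1F'^2$. Applied to $F=(S\zeta)_j$, this yields

$$\|S\zeta\|_*^2\le\frac{4L^2}{n+1}\,\mathbf E\sum_{i,j}S_{ij}^2\le cM^d/n.$$

Altogether $s_t\le\sqrt D\,s_{t+1}+cn^{-k/(2k+d)}$, and $s_T=0$. □

### 3.4 Proof of Theorem 2

*In the first step* we prove (a). By Lemma 2, the set $\{K:|G_t(x,K)|\le e_t(x)\}$ lies in an interval of length $2e_t(x)/\gamma$. From (7), Jensen's inequality and Theorem 1 we get

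$$\int R_n\,d\nu\le(2/\gamma)^\alpha\sum_{t<T}\mathbf E\int e_t^{1+\alpha}\,d\mu_t\le c\,\delta_n^{1+\alpha}.$$

*In the second step* we prove (b). By (a), the Borel set

$$E_\alpha=\Big\{K:\ \sum_{l\ge1}l^{-2}\,\delta_{2^l}^{-1-\alpha}R_{2^l}(K)=\infty\Big\}$$

is a null set for every measure $\nu$ as in (a). By Frostman's lemma (Theorem 8.8 in Mattila (1995)), every Borel set of positive $\mathcal H^\alpha$-measure carries a nonzero measure of this kind. For $\alpha=0$ one takes a point mass. Hence $\mathcal H^\alpha(E_\alpha)=0$.

Outside $E_\alpha$ the terms of the series are bounded, which is the assertion on $R_n$. The assertion on $\hat V_N$ follows from $n\asymp N/\log N$ and

$$\mathbf E|\hat V_N(K)-V(K)|\le L(N-Tn)^{-1/2}+R_n(K).$$

*In the third step* we prove (c). Let $E'$ be the set of strikes at which $\sqrt NR_n(K)$ does not tend to zero. For every $\alpha\in(d/(2k),1]$ we have $(1+\alpha)k/(2k+d)>1/2$, and so $E'\subset E_\alpha$. Thus $E'$ has dimension at most $d/(2k)$.

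For fixed $t$, the sets $\{x:G_t(x,K)=0\}$ are disjoint for distinct $K$. Only countably many of them have positive $\mu_t$-measure. Let $E$ be the union of $E'$ and these strikes, for all $t<T$.

Let $K\notin E$. If $\hat\tau_K\ne\tau_K^*$, then $|G_t|\le e_t$ at the earlier of the two times. For every $\eta>0$ it follows that

$$\mathbf P\{\hat\tau_K\ne\tau_K^*\}\le\sum_{t<T}\mu_t\{|G_t(\cdot,K)|\le\eta\}+c\delta_n^2/\eta^2.$$

So this probability tends to zero.

Let $V_N^*(K)$ be the average payoff of $\tau^*_K$ on the paths averaged in $\hat V_N(K)$. Given the learning data, the differences of the two payoffs are independent and identically distributed. Their conditional mean is nonpositive and has expectation $-R_n(K)$. Hence

$$\sqrt N\,\mathbf E|\hat V_N(K)-V^*_N(K)|\le\sqrt NR_n(K)+L\Big(\frac{N}{N-Tn}\,\mathbf P\{\hat\tau_K\ne\tau^*_K\}\Big)^{1/2}\to0.$$

The central limit theorem for $V_N^*(K)$ gives the limit law. The two averages of squared payoffs differ in $L_1$ by at most $L^2\mathbf P\{\hat\tau_K\ne\tau^*_K\}$, so the sample variance is consistent. □

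### 3.5 Proof of Theorem 3

For a cube $R$, let $2R$ be the concentric cube with twice the side length. Let $\phi_R$ be a rescaled copy of one fixed smooth function with values in $[0,1]$, equal to one on $R$ and supported in the interior of $2R$.

*In the first step* we describe the models. Let $X_0=\mathbf 1=(1,\dots,1)$, and let $X_1$ have a law $\mu$ regardless of the initial state. Given $X_1=x$, let $X_2=\mathbf 0$ with probability $p(x)$ and $X_2=\mathbf 1$ otherwise. Let $X_t=\mathbf 1$ for $t>2$. Then

$$q_t=0\ \ (t\ge2),\qquad q_1(x,K)=e^{-2r}Kp(x),\qquad q_0(x,K)=V(K).$$

Choose a small cube $Q$ whose centre has first coordinate $(2-e^{-r})/4$, and a number $\varepsilon_0\in(0,e^{-r}]$, such that $2Q\subset[1/5,1]^d$ and

$$e^r(1-x^{(1)}u)\in[1/4,3/4]\qquad(x\in2Q,\ |u-2|\le\varepsilon_0).$$

We take $\mu$ concentrated on $Q$ and

$$p(x)=\phi_Q(x)\,e^r(1-x^{(1)}u(x)),\qquad\text{where }\|u-2\|_{C^k}\le\varepsilon_0.$$

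Then (A2) holds with a constant depending only on $k,d,r$. For $K>0$ and $x\in Q$, direct calculation gives

$$G_1(x,K)=e^{-r}Kx^{(1)}\Big(u(x)-\frac1K\Big),\qquad V(K)=e^{-r}K\Big(1-\int x^{(1)}\min\Big\{\frac1K,u(x)\Big\}\mu(dx)\Big).\tag{11}$$

In the second to fifth steps we assume $\alpha<d/(2k)$ and $\theta>(1+\alpha)k/(2k+d)$.

*In the second step* we construct $\mu$ and a random function $u$. Choose an integer $s\ge d$ with $(1+\alpha)k/(2k+d-d/s)<\theta$.

The functions $1,\xi,\dots,\xi^{2s-1},|\xi|$ are linearly independent on $[-1/4,1/4]$. So some finitely supported signed measure annihilates all of them except the last. Its normalized positive and negative parts are probability measures $\Pi_0,\Pi_1$ with the same moments up to order $2s-1$. After interchanging them if necessary,

$$F(y)=\int\min\{y,\xi\}\,(\Pi_0-\Pi_1)(d\xi)$$

satisfies $F(0)=2\kappa>0$. The function $F$ is 1-Lipschitz and vanishes for $|y|\ge1/4$.

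For a large integer $m$ put

$$b=2(2m)^k,\qquad M=\lceil b^\alpha\rceil,\qquad B=M\lfloor(m^d-1)/M\rfloor,\qquad\rho=2.$$

Since $k\alpha<d/2$, we have $B\sim m^d$ and $M^2=o(B)$ as $m\to\infty$. Fix $m$ so large that $B>M^2$, $1/b\le\kappa$ and

$$\frac{\log(\rho bM)}{\log\big(\rho Bb^2(2B)^{-1/s}\big)}<\theta.\tag{12}$$

This is possible because the left-hand side tends to $(1+\alpha)k/(2k+d-d/s)$.

To form the children of a cube, divide it into $m^d$ congruent cubes and shrink each about its centre by the factor $1/2$. Keep $B+1$ of them, labelled $1,\dots,B$ and $*$. Start with $Q$ and repeat this in every child except those labelled $*$. For each word $w\in\{1,\dots,B\}^l$, $l\ge1$, we obtain a cube $Q_w$ and its child $Q_{w*}$.

Let $z_w$ be the centre of $Q_{w*}$. Let $\mu$ give it the mass $\omega_l=(\rho-1)(\rho B)^{-l}$; these masses sum to one. For numbers $\xi_w\in[-1/4,1/4]$ put

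$$u=2+\varepsilon\sum_{l\ge1}b^{-l}\sum_{|w|=l}\big((w_l\bmod M)\,\phi_{Q_w}+\xi_w\,\phi_{Q_{w*}}\big).$$

Cubes of the same generation have bumps with disjoint supports, and $b^{-l}(2m)^{kl}=2^{-l}$. So $\|u-2\|_{C^k}\le\varepsilon_0$ for all $\xi$, provided $\varepsilon\in(0,\varepsilon_0]$ is small enough.

At $z_w$ the bumps of $Q_{w*}$ and of its ancestors equal one, and all others vanish. Hence

$$u(z_w)=2+\varepsilon(y_w+b^{-l}\xi_w),\qquad y_w=\sum_{j\le l}(w_j\bmod M)\,b^{-j}.\tag{13}$$

As a prior, take independent fair bits $\sigma_l$, and given these let the $\xi_w$ be independent with laws $\Pi_{\sigma_{|w|}}$.

*In the third step* we show that $\sigma_l$ has a definite effect on the price. Parametrize strikes by the bi-Lipschitz map $K(y)=1/(2+\varepsilon y)$, $y\in[0,1]$. By (11) and (13), $V(K(y))$ is the sum of $-e^{-r}K(y)\Psi_l(y)$ and a term which does not involve the $\xi_w$ of level $l$. Here

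$$\Psi_l(y)=\varepsilon\,\omega_lb^{-l}\sum_{|w|=l}z_w^{(1)}\min\{b^l(y-y_w),\xi_w\}.$$

Let $y$ belong to

$$Y_l=\bigcup_{|w|=l}[y_w,\,y_w+b^{-l-1}].$$

The $y_w$ are multiples of $b^{-l}$, and since $M\le b$ each value occurs for exactly $(B/M)^l$ words. So $b^l(y-y_w)$ lies in $[0,1/b]$ for $(B/M)^l$ words, and there $F\ge\kappa$. For all other words it has modulus at least $1/2$, and there $F=0$.

The means of $\Psi_l(y)$ under $\sigma_l=0$ and $\sigma_l=1$ therefore differ by at least $4\Delta_l$, where

$$\Delta_l=\frac{\kappa}{20}\,\varepsilon\,\omega_lb^{-l}(B/M)^l.$$

Under either value of $\sigma_l$, the standard deviation of $\Psi_l(y)$ is at most $\varepsilon\omega_lb^{-l}B^{l/2}$. This is $o(\Delta_l)$ because $B>M^2$.

*In the fourth step* we show that

$$N_l=\big\lceil\omega_l^{-1}b^{2l}(2B)^{-l/s}\big\rceil$$

paths do not reveal $\sigma_l$. Fix the $\xi_w$ of all other levels. Condition on the observed values of $X_1$, whose law does not depend on $\xi$. Let $n_w$ be the number of paths through $z_w$.

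For $|w|=l$, these paths yield Bernoulli variables with parameter $p_w-e^r\varepsilon z^{(1)}_wb^{-l}\xi_w$, where $p_w\in[1/4,3/4]$ does not depend on $\xi$. Relative to the parameter $p_w$, their density is $\prod_{i\le n_w}(1+\zeta\chi_i)$. Here the $\chi_i$ are the standardized outcomes, and $\zeta$ is a fixed multiple of $\xi_w$ with $|\zeta|\le b^{-l}$.

Products of distinct $\chi_i$ are orthonormal, and the moments of $\zeta$ up to order $2s-1$ agree under $\Pi_0$ and $\Pi_1$. So the squared $L_2$ distance between the two mixture densities is at most

$$4\sum_{i\ge2s}\binom{n_w}{i}b^{-2li}\le4\sum_{i\ge2s}\frac{(n_wb^{-2l})^i}{i!}.$$

If $n_wb^{-2l}\le1$, their total variation distance is therefore at most $(n_wb^{-2l})^s$. Otherwise this bound is trivial.

Given $\sigma_l$, the outcomes at different points $z_w$ are independent. Moreover $n_w$ is binomial with mean between $1$ and $2b^{2l}(2B)^{-l/s}$, because $(2B)^{1/s}\le2m\le b$. Thus $\mathbf En_w^s\le c_s\,b^{2ls}(2B)^{-l}$. The total variation distance between the laws of the whole sample under $\sigma_l=0$ and $\sigma_l=1$ is consequently at most

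$$\sum_{|w|=l}\mathbf E(n_wb^{-2l})^s\le c_s\,2^{-l}\to0.$$

*In the fifth step* we pass to a single model. Let $y\in Y_l$. With the other levels fixed, $\tilde V_{N_l}(K(y))$ determines an estimate of $\Psi_l(y)$. Guess $\sigma_l$ by choosing the mean which is closer to this estimate.

By the fourth step the guess is wrong with probability at least $1/2-o(1)$. It can be wrong only if the estimate misses $\Psi_l(y)$ by at least $\Delta_l$, or if $\Psi_l(y)$ deviates from its mean by at least $\Delta_l$. The second event has probability $o(1)$, uniformly in $y$, by the third step and Chebyshev's inequality.

By (12) we have $e^{-r}K(y)\Delta_l>N_l^{-\theta}$ for all $y$ when $l$ is large. So for large $l$ and all $y\in Y_l$, the prior mean of

$$P_l(\xi,y)=\mathbf P_\xi\big\{|\tilde V_{N_l}(K(y))-V(K(y))|>N_l^{-\theta}\big\}$$

is at least $1/3$.

Let $\nu$ be the law of $\sum_ji_jb^{-j}$, where the digits $i_j$ are independent and uniform on $\{0,\dots,M-1\}$. Then $\nu(Y_l)\ge\mathbf P\{i_{l+1}=0\}=1/M$. An interval of length at most $b^{-l}$ has $\nu$-measure at most $3M^{-l}\le3b^{-\alpha l}$. Hence every set of positive $\nu$-measure has positive $\mathcal H^\alpha$-measure.

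The variables $\Theta_l(\xi)=\nu(Y_l)^{-1}\int_{Y_l}P_l(\xi,y)\,\nu(dy)$ lie in $[0,1]$ and eventually have mean at least $1/3$. By the reverse Fatou lemma,

$$\text{the event }\{\limsup\nolimits_l\Theta_l>0\}\text{ has prior probability at least }1/3.\tag{14}$$

For $\xi$ in this event, the same lemma gives

$$\int\limsup_lP_l(\xi,y)\,\nu(dy)\ge\frac1M\limsup_l\Theta_l(\xi)>0.$$

This proves (a) for $\alpha<d/(2k)$.

*In the sixth step* we prove (a) for $\alpha\ge d/(2k)$, where $\theta>1/2$. Take instead $X_1=\mathbf 1$ and a constant $p\in[0,1]$, so that $V(K)=e^{-2r}Kp$. For any estimate $\tilde p$ based on $N$ Bernoulli variables, Stirling's formula gives

$$\int_0^1\mathbf P_p\{|\tilde p-p|\le\delta\}\,dp\le2\delta\sum_{j=0}^N\binom Nj\max_pp^j(1-p)^{N-j}\le c\,\delta\sqrt N.$$

So the average of $\mathbf P_p\{|\tilde V_N(K)-V(K)|>N^{-\theta}\}$ over $(p,K)\in[0,1]\times[1/2,1]$ tends to one. By the reverse Fatou lemma and Fubini's theorem, there is a $p$ for which the upper limit of this probability is positive on a set of strikes of positive length. This set has positive $\mathcal H^\alpha$-measure.

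*In the seventh step* we prove (b). For $2k<d$ apply (a) with $\alpha=1$ and some $\theta\in(\theta(1),1/2)$.

For $2k\ge d$ let $\alpha_j$ increase strictly to $d/(2k)$, and choose $\theta_j\in(\theta(\alpha_j),1/2)$. Carry out the second step for each pair $(\alpha_j,\theta_j)$, in disjoint subcubes of $Q$ and with independent priors. Arrange that the resulting functions satisfy $\|u_j-2\|_{C^k}\le2^{-j}\varepsilon_0$. Put $u=2+\sum_j(u_j-2)$, and give the $j$-th design the weight $2^{-j}$.

Conditionally on all other constructions, the third to fifth steps apply to the $j$-th one. The only changes are that $\Psi_l$ and $\Delta_l$ are multiplied by $2^{-j}$ and that the $n_w$ become stochastically smaller. So (14) holds for every $j$, and some $\xi$ belongs to infinitely many of these events. In the corresponding model, the set in (b) has dimension at least $\alpha_j$ for infinitely many $j$.

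*In the eighth step* we prove (c). Repeat the second to fifth steps with $\alpha=0$ and $\rho=b$. Then $M=1$, and $\nu$ is the point mass at $y=0$, which corresponds to $K=1/2$. The left-hand side of (12) now tends to $2k/(3k+d-d/s)$, which is less than $\theta$ if $s$ is chosen large. The value of $\rho$ played no other role.

It remains to check (4). For $K=1/2$ we have $f_1=a_1$ on $Q$. By (11) and (13), $|G_1(z_w,1/2)|\ge c\,b^{-|w|}|\xi_w|$ with some $c>0$, and $\xi_w$ takes only finitely many values. So $0<|G_1|\le\delta$ is possible only on levels with $b^{-l}\le\mathrm{const}\cdot\delta$. These levels have total mass at most $\mathrm{const}\cdot\delta$. At all other dates $X_t$ takes at most two values, and (4) is trivial.

*In the last step* we prove (d). Let $\mu$ be uniform on $Q$. Divide $Q$ into $2^{ld}$ congruent cubes, shrink each by the factor $1/2$, and call the resulting family $\mathcal R_l$. With independent fair signs $\xi_R$ put

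$$u(x)=2+\frac{\varepsilon_0}2x^{(1)}+\sum_{l\ge1}h_l\sum_{R\in\mathcal R_l}\xi_R\phi_R(x),\qquad h_l=\varepsilon\,l^{-2}2^{-lk}.$$

For small $\varepsilon$ we have $\|u-2\|_{C^k}\le\varepsilon_0$ and $\partial u/\partial x^{(1)}\ge\varepsilon_0/4$. So $u(X_1)$ has a density which is bounded uniformly in $\xi$.

We may assume that the rules never stop at date zero, where the payoff vanishes. Let $y=1/K$ be uniform on $[1,3]$. By (11), stopping at date one is right if $u(X_1)>y$, and continuing is right if $u(X_1)<y$. For the rule based on $N_l=2^{l(2k+d)}$ paths put

$$\Theta_l(\xi,y)=h_l^{-1}\,\mathbf P_\xi\big\{\text{the decision at date one is wrong},\ h_l/2\le|u(X_1)-y|\le2h_l\big\}.$$

These variables are uniformly bounded. For large $l$ we have $f_1=a_1$ on the event in braces, so by (11) the loss is at least $c\,h_l^2\,\Theta_l$ with some $c>0$.

Fix $x\in R\in\mathcal R_l$ and all signs except $\xi_R$, so that $u(x)=u_0\pm h_l$. For $|y-u_0|\le h_l/2$ the two signs require opposite decisions. The Kullback–Leibler divergence between the two laws of the sample is $O(N_l2^{-ld}h_l^2)=O(l^{-4})$. So for large $l$ the decision is wrong with average probability at least $1/3$.

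The cubes of $\mathcal R_l$ have total mass $2^{-d}$, and hence $\Theta_l$ has mean at least $2^{-d}/6$. By the reverse Fatou lemma there is a $\xi$ with $\limsup_l\Theta_l(\xi,y)>0$ for a set of $y$ of positive measure. Since $N_l^\theta h_l^2\to\infty$, assertion (d) follows. □
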